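# Three Fully Smoothed ℓ₁-TV Models: Strict Ordering of All Non-symmetric Images for Generic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact histogram specification requires a strict ordering of the pixels of a digital image $f$. A successful method sorts them by the minimizer $\hat u$ of a fully smoothed ℓ₁-TV functional. The known guarantee that $\hat u$ has no equal pixels excludes a null set of real-valued inputs, and digital images form a null set. We determine exactly which images are strictly ordered for three pairs of smoothing functions, each containing a log-cosh term. We use the 8-neighborhood with its usual weights, mirror boundary conditions and images of size at least $3\times3$.

For all smoothing parameters and every $f$, one of two cases occurs. Either $f$ has a symmetry from an explicit list, and $\hat u$ has equal pixels for every regularization parameter $\beta$. Or the pixels of $\hat u$ are pairwise distinct for all but finitely many $\beta$. For square-root smoothing of both terms we prove less: for almost all parameters, equal pixels are exponentially unlikely when the input pixels are independent and uniformly nondegenerate.

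**Keywords** Smoothed ℓ₁-TV model · Exact histogram specification · Strict ordering · Balanced colorings · Ax–Schanuel theorem

## 1 Introduction

A digital image can be given any prescribed histogram once its pixels are ordered strictly. Coltuc, Bolon and Chassery [5] break the ties between equal gray values by local means. Nikolova, Wen and Chan [13] use the minimizer $\hat u$ of a smoothed ℓ₁-TV functional, and a fast algorithm for this approach is given in [12]. The method needs two properties. The minimizer must preserve the order of different gray values, and its pixels must be pairwise distinct.

The first property was settled by the bounds of Baus, Nikolova and Steidl [3]. The second was proved in [13] for generic real-valued inputs. That result does not decide the question for any given digital image. Practical algorithms do leave ties in flat regions [15], and symmetric inputs force ties even in exact arithmetic. It is therefore natural to ask which digital images the model orders strictly.

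We answer this question for three pairs of the smoothing functions in [3], with the 8-neighborhood and mirror boundary conditions. Apart from finitely many values of $\beta$, *symmetry is the only obstruction* (Theorem 3). The input may be binary and may contain large flat regions or repeated textures. No isotropic method that commutes with contrast reversal strictly orders more images. This bears on the question in [3] of which pair of functions suits a given application. In contrast, isotropic linear filters fail on exponentially many non-symmetric square images, even when all such filters are used together.

The proof has two parts. First we show that the residual $\hat u-f$ is *balanced*. This is the odd-balanced condition of Neuberger, Sieben and Swift [10], with two kinds of edges. Golubitsky, Stewart and Török [8] obtain balance for equalities in a hyperbolic network equilibrium that survive all small admissible perturbations. Here only the scalar $\beta$ varies, and we replace the missing perturbations by a transcendence theorem of Ax [2].

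Second, we show that a balanced image with a tie has a symmetry. Hidden symmetries of arrays with mirror boundary conditions were studied in [7]. The determination of a balanced coloring by a finite window, in the presence of diagonal neighbors, goes back to [1]. Balanced colorings of grids need not be orbit colorings [9, 11], so an argument specific to our setting is required. It uses the corners of the image.

Section 2 introduces the model and its symmetries. Sections 3 and 4 contain the two parts of the proof. Section 5 gives the ordering theorem and the parameter choice. Section 6 provides probability estimates, including one for the square-root model. Section 7 lists what remains open.

## 2 The Model and Its Symmetries

Let $M,N\ge3$, $n:=MN$ and $\mathbb I:=\{0,\dots,M-1\}\times\{0,\dots,N-1\}$. The points of $\mathbb Z^2$ are called pixels. An *isometry* is a Euclidean isometry that maps $\mathbb Z^2$ onto itself. Let $\Gamma$ be the group generated by the reflections
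$$x\mapsto-1-x,\quad x\mapsto 2M-1-x,\quad y\mapsto-1-y,\quad y\mapsto 2N-1-y .$$
The copies of $\mathbb I$ under $\Gamma$ tile $\mathbb Z^2$. An *image* is a real function on $\mathbb I$, always identified with its $\Gamma$-invariant extension to $\mathbb Z^2$. It is *digital* if its values lie in $\{0,\dots,L-1\}$. It has a *tie* if two different pixels of $\mathbb I$ have the same value. Inner products are sums over $\mathbb I$, and $\delta_i$ is the indicator image of $i\in\mathbb I$.

Each pixel $i$ has four axial neighbors $j$, with weight $\gamma_{i,j}=1$, and four diagonal neighbors, with weight $\gamma_{i,j}=1/\sqrt2$. Together they form the set $\mathcal N_i$. For $\beta>0$ we consider
$$J(u,f):=\sum_{i\in\mathbb I}\psi(u[i]-f[i])+\frac\beta2\sum_{i\in\mathbb I}\sum_{j\in\mathcal N_i}\varphi\big(\gamma_{i,j}(u[i]-u[j])\big).\tag{1}$$
This is the $\mathcal N8$ model of [3] with mirror boundary conditions. The functions $\psi$ and $\varphi$ are taken from Table 1, with parameters $\alpha_1>0$ and $\alpha_2>0$, respectively.

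**Table 1** The smoothing functions of [3]

| | $\theta(t)$ | $\theta'(t)$ | $(\theta')^{-1}(s)$ |
|---|---|---|---|
| Θ1 | $\sqrt{t^2+\alpha}$ | $t/\sqrt{t^2+\alpha}$ | $s\sqrt{\alpha/(1-s^2)}$ |
| Θ2 | $\lvert t\rvert-\alpha\log(1+\lvert t\rvert/\alpha)$ | $t/(\alpha+\lvert t\rvert)$ | $\alpha s/(1-\lvert s\rvert)$ |
| Θ3 | $\alpha\log\cosh(t/\alpha)$ | $\tanh(t/\alpha)$ | $\alpha\operatorname{atanh}s$ |

Our main result needs the following assumption.

**H** The pair $(\psi,\varphi)$ is (Θ3, Θ1), (Θ1, Θ3) or (Θ2, Θ3).

The functional $J(\cdot,f)$ is strictly convex and coercive. For $i,k\in\mathbb I$, pixel $i$ has as many neighbors of each kind in $\Gamma k$ as $k$ has in $\Gamma i$. Hence the minimizer $\hat u$ and the *residual* $v:=\hat u-f$ are characterized by
$$\psi'(v[i])+\beta h_i(\hat u)=0,\qquad h_i(u):=\sum_{j\in\mathcal N_i}\gamma_{i,j}\varphi'\big(\gamma_{i,j}(u[i]-u[j])\big),\qquad i\in\mathbb Z^2 .\tag{2}$$

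A *pixel reflection* is a reflection in a row, a column or a diagonal of pixels.

**Definition 1** An image $f$ is *symmetric* if $f\circ\tau=f$ for an isometry $\tau\notin\Gamma$, or if $f\circ\tau+f$ is constant for a pixel reflection $\tau$.

The next lemma turns this definition into a short list of tests.

**Lemma 1** *An image $f$ is symmetric if and only if one of the following holds.*

- (S1) *$f$ has the horizontal period $2M/p$ for a prime $p\mid 2M$, or the vertical period $2N/p$ for a prime $p\mid2N$.*
- (S2) *$f$ is invariant under the half-turn of $\mathbb I$, or $M=N$ and $f$ is invariant under the reflection in a diagonal of $\mathbb I$.*
- (S3) *$f\circ\tau+f$ is constant, where $\tau$ is the reflection in the middle column ($M$ odd), the middle row ($N$ odd) or a diagonal ($M=N$) of $\mathbb I$.*

*If* (S1) *fails, then every isometry $\tau$ for which $f\circ\tau+f$ or $f\circ\tau-f$ is constant permutes the tiles.*

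*Proof* Suppose that (S1) fails. Then the horizontal and vertical periods of $f$ are exactly $2M\mathbb Z$ and $2N\mathbb Z$. Two parallel reflections compose to a translation, so every reflection in a horizontal or vertical line that preserves $f$ belongs to $\Gamma$. Conjugation by $\tau$ permutes these reflections. Thus $\tau$ permutes the tiles.

If $f\circ\tau=f$ with $\tau\notin\Gamma$, it follows that a nontrivial isometry of $\mathbb I$ preserves $f$. It is not a reflection in a midline, which would give (S1) with $p=2$. Since the square of a quarter-turn is the half-turn, (S2) holds. A pixel reflection as in Definition 1 preserves the tile of any pixel that it fixes, and conjugation by an element of $\Gamma$ gives (S3). The converse is immediate. □

**Lemma 2** *Let $\tau$ be an isometry and $\varepsilon=\pm1$. Then $v\circ\tau=\varepsilon v$ if and only if $f\circ\tau-\varepsilon f$ is constant. For $\varepsilon=1$ the constant is zero.*

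*Proof* All functions below have period $2MN$ in both directions, so they attain their maxima.

Let $f\circ\tau=\varepsilon f+\kappa$. Then $w:=\varepsilon(\hat u\circ\tau-\kappa)$ also solves (2) on $\mathbb Z^2$. At a positive maximum $i$ of $w-\hat u$ we would have $\psi'(w[i]-f[i])>\psi'(v[i])$ and $h_i(w)\ge h_i(\hat u)$, which is impossible. The same holds for $\hat u-w$. Hence $w=\hat u$ and $v\circ\tau=\varepsilon v$.

Conversely, let $v\circ\tau=\varepsilon v$ and $w:=\varepsilon\hat u\circ\tau$. By (2), $h_i(w)=h_i(\hat u)$ for all $i$. Since $\varphi'$ is strictly increasing, all neighbors of a maximum point of $w-\hat u$ are maximum points. So $w-\hat u=\varepsilon f\circ\tau-f$ is constant. The last claim follows from $\max f\circ\tau=\max f$. □

## 3 Balance of the Residual

**Definition 2** An image $v$ is *balanced* if the following conditions hold for the axial neighbors and, separately, for the diagonal neighbors.

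- (B1) If $v[i]=\varepsilon v[k]\ne0$ with $\varepsilon=\pm1$, then the multiset of values at the neighbors of $i$ is $\varepsilon$ times the one at the neighbors of $k$.
- (B2) If $v[i]=0$, then the multiset of values at the neighbors of $i$ is invariant under a change of sign.

We use two published results.

- *Wilkie's theorem* [16]. Every subset of $\mathbb R$ that is definable, with parameters, in the ordered field of reals with the exponential function is a finite union of points and intervals.
- *Ax's theorem* [2]. Let $z_1,\dots,z_r$, $r\ge1$, be analytic functions on an open interval, and suppose that no nontrivial rational linear combination of them is constant. Then $\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

The next lemma uses a singularity argument familiar from the identification of tanh networks [6].

**Lemma 3** (a) *Let $\varphi$ be* Θ1 *or* Θ3. *Let finitely many real pairs $(a_k,b_k)$ with $b_k\ne0$ be given, no two of them equal or opposite. Then $1$ and the functions $\varphi'(a_k+b_kt)$ are linearly independent on $\mathbb R$.*

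(b) *Let $\xi:=(\psi')^{-1}$, and let finitely many reals $c_k\ne0$ have distinct absolute values. Then $1$ and the functions $\xi(c_kt)$ are linearly independent on every open subinterval of $(0,\infty)$ on which they are all defined.*

*Proof* (a) Put $\lambda=\sqrt{\alpha_2}$ for Θ1 and $\lambda=\pi\alpha_2/2$ for Θ3. The function $\varphi'(a+bt)$ is holomorphic in the strip $|\operatorname{Im}t|<\lambda/|b|$. In the closed strip it is locally bounded except at the two points $-a/b\pm\mathrm i\lambda/|b|$, where it blows up. In a nontrivial relation choose a term with the largest $|b_k|$. All other terms stay bounded at its two singular points, a contradiction.

(b) In a nontrivial relation choose the term with the largest $|c_k|$. The relation extends analytically to $(0,1/|c_k|)$, and only this term is unbounded there. □

Now assume H and fix $f,\alpha_1,\alpha_2$. We regard
$$v_i:=v[i],\qquad D_{i,j}:=\gamma_{i,j}(\hat u[i]-\hat u[j]),\qquad h_i:=h_i(\hat u)$$
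as functions of $\beta$. They are definable by (2). By Wilkie's theorem, a finite set $E_f$ cuts $(0,\infty)$ into open intervals $I$ such that
$$\text{each of } v_i,\ \ v_i\pm v_k,\ \ \hat u[i]-\hat u[k]\ \text{ vanishes either everywhere or nowhere on } I.\tag{3}$$
Fix such an interval. The Jacobian of (2) is positive definite, so $\hat u$ is analytic on $I$ by the implicit function theorem. For $\psi=\Theta2$ we use here that each $v_i$ has a fixed sign or vanishes on $I$, so that $\psi'$ can be replaced by one of its two rational branches.

Let $w_1,\dots,w_m$ represent the nonzero functions $v_i$ up to sign.

**Lemma 4** *Let* H *be satisfied. Then the following hold on $I$.*

(i) *The functions $1,w_1,\dots,w_m$ are linearly independent over $\mathbb R$.*

(ii) *Let $D_1,\dots,D_s$ represent the nonconstant functions $D_{i,j}$ up to sign. Then $1,\varphi'(D_1),\dots,\varphi'(D_s)$ are linearly independent over $\mathbb R$.*

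*Proof* We first construct tuples $z=(z_1,\dots,z_r)$ and $t=(t_1,\dots,t_r)$ of functions on $I$.

If $\psi=\Theta3$, let $z$ be a maximal subfamily of the $w_k/\alpha_1$ that is rationally independent modulo constants, and put $t:=z$. Every $D_{i,j}$ is an affine function of $z$. Since $\varphi=\Theta1$, every $h_i$ is algebraic over $\mathbb C(t)$. By (2), $\tanh(v_i/\alpha_1)=-\beta h_i$. Thus every $e^{z_k}$ is algebraic over $\mathbb C(\beta,t)$.

If $\varphi=\Theta3$, the functions $D_{i,j}/\alpha_2$ generate a free abelian group modulo constants. Let $z$ consist of integer combinations of them that form a basis, and put $t_k:=e^{z_k}$. Again every $D_{i,j}$ is an affine function of $z$, and every $\varphi'(D_{i,j})$ is rational in $t$. Since $\psi$ is Θ1 or Θ2, the functions $v_i=-\xi(\beta h_i)$ are algebraic over $\mathbb C(\beta,t)$. Hence so are the $z_k$.

In both cases all $z_k$ and $e^{z_k}$ are algebraic over $\mathbb C(\beta,t)$. By Ax's theorem,
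$$\beta,t_1,\dots,t_r\ \text{ are algebraically independent over }\mathbb C.\tag{4}$$
This is trivially true if $r=0$.

We may therefore treat $\beta$ and $z$ as independent variables in the following sense. Let $F(\beta,z)$ be analytic on a connected open subset of $\mathbb R^{1+r}$ and algebraic in $(\beta,t)$. *If $F$ vanishes along an arc of the curve $(\beta,z(\beta))$, then $F\equiv0$.* Otherwise $F$ would satisfy an equation $\sum_k p_k(\beta,t)F^k=0$ with polynomials $p_k$ and $p_0\ne0$. Then $p_0$ would vanish along the arc, contrary to (4).

(ii) Write $D_k=\ell_k(z)$. The affine functions $\ell_k$ are nonconstant, and no two are equal or opposite. A linear relation between $1$ and the $\varphi'(\ell_k(z))$ is algebraic in $t$, so it holds on all of $\mathbb R^r$. Restrict it to a generic line and apply Lemma 3(a).

(i) By (2), $w_k=-\xi(\beta H_k(z))$, where $H_k$ is analytic on $\mathbb R^r$ and algebraic in $t$. Fix $\beta_0\in I$ and put $z^0:=z(\beta_0)$. By (3), the numbers $\beta_0|H_k(z^0)|=|\psi'(w_k(\beta_0))|$ are distinct and lie in $(0,1)$. Suppose that $\sum_k c_kw_k$ is constant.

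If $\varphi=\Theta3$, this relation is algebraic in $(\beta,t)$ near $(\beta_0,z^0)$, so it holds identically there. Freeze $z=z^0$ and vary $\beta$. Lemma 3(b) gives $c_k=0$ for all $k$.

If $\psi=\Theta3$, let the $c_k$ first be integers. The relation says that
$$\prod_k\left(\frac{1-\beta H_k(z)}{1+\beta H_k(z)}\right)^{c_k}$$
is constant along the curve. This expression is algebraic, so it is constant near $(\beta_0,z^0)$. Freezing $z$, taking logarithms and applying Lemma 3(b) gives $c_k=0$. Consequently $z$ consists of all the $w_k/\alpha_1$, and (i) follows from (4). □

**Theorem 1** *Let* H *be satisfied. For every image $f$ and every $\beta\notin E_f$, the residual $\hat u-f$ is balanced.*

*Proof* We work on an interval $I$. By (3), equalities up to sign between values of $v$ at one $\beta\in I$ are identities between the functions $v_i$. These functions belong to $\mathcal V:=\{0,\pm w_1,\dots,\pm w_m\}$.

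Up to a constant, $D_{i,j}$ equals $\gamma_{i,j}(v_i-v_j)$. By Lemma 4(i), it is nonconstant exactly if $v_j\ne v_i$. Its coefficients with respect to the $w_k$ lie in $\mathbb Z$ for axial neighbors and in $\mathbb Z/\sqrt2$ for diagonal neighbors. So a nonconstant function, taken up to sign, occurs for at most one kind of neighbor.

Fix one kind, with weight $\gamma$. For a nonconstant function $D$, let $m_i(D)$ be the number of neighbors $j$ of this kind with $D_{i,j}=D$, minus the number with $D_{i,j}=-D$. Let $n_i(g)$ be the number of neighbors of this kind with $v_j=g$. For $g\in\mathcal V\setminus\{v_i\}$, Lemma 4(i) gives
$$\sum_{D:\ D-\gamma(v_i-g)\text{ constant}}m_i(D)=n_i(g)-n_i(2v_i-g).\tag{5}$$

If $v_i=0$, then $h_i=0$ by (2). Lemma 4(ii) shows that all $m_i(D)$ vanish. So (5) gives $n_i(g)=n_i(-g)$, which is (B2).

If $v_i=\varepsilon v_k\ne0$, then $h_i=\varepsilon h_k$, and Lemma 4(ii) gives $m_i(D)=m_k(\varepsilon D)$. For $g\ne v_i$ the function $2v_i-g$ is not in $\mathcal V$. So (5), applied to $(i,g)$ and to $(k,\varepsilon g)$, gives $n_i(g)=n_k(\varepsilon g)$. The same equality follows for $g=v_i$, since both pixels have four neighbors of this kind. This is (B1). □

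## 4 Ties in Balanced Images

In this section $v$ is an arbitrary balanced image. Let $S_1,S_2$ be the unit shifts in the two directions, and put
$$X:=S_1+S_1^{-1},\quad Y:=S_2+S_2^{-1},\quad A:=X+Y,\quad B:=XY .$$
These operators are self-adjoint on the space of images. The operators $A$ and $B$ sum over the axial and the diagonal neighbors, and they commute with all isometries. By (B1) and (B2) they preserve the space
$$P:=\{\chi\circ v:\ \chi:\mathbb R\to\mathbb R\text{ odd}\}.$$

**Lemma 5** *Let $\tau$ be an isometry and $\varepsilon=\pm1$. If $v\circ\tau=\varepsilon v$ holds on a block of $4\times2$ or $2\times4$ pixels, then it holds everywhere.*

*Proof* We may assume that the block is $i_0+\{-1,0,1,2\}\times\{0,1\}$. Let $\mathcal M$ be the space of Laurent polynomials $p$ in $S_1,S_2$ such that $p(w\circ\tau-\varepsilon w)$ vanishes at $i_0$ for all $w\in P$. It is stable under multiplication by $A$ and $B$. By assumption it contains $1,S_1,S_2,S_1S_2$ and their products with $X$.

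Since $S_1^2=XS_1-1$ and $S_2^2=YS_2-1$, the first four elements generate all Laurent polynomials as a module over $\mathbb R[X,Y]$. Since $Y=A-X$ and $X^2=AX-B$, the elements $1,X$ generate $\mathbb R[X,Y]$ over $\mathbb R[A,B]$. So $\mathcal M$ contains every shift. Now take $w=v$. □

**Lemma 6** *Let $Q$ be a space of images that is invariant under $A$ and $B$. If all $q\in Q$ vanish at $(0,0)$, then $q[x,y]=-q[y,x]$ for all $q\in Q$ and all $(x,y)\in\mathbb Z^2$.*

*Proof* Define polynomials by $V_0=1$, $V_1(t)=t-1$ and $V_{k+1}=tV_k-V_{k-1}$. Every image satisfies $q[-1,y]=q[0,y]$, so induction gives $(V_k(X)q)[0,y]=q[k,y]$. The same holds for $Y$. For $k,l\ge0$ we obtain
$$q[k,l]+q[l,k]=\Big(\big(V_k(X)V_l(Y)+V_l(X)V_k(Y)\big)q\Big)[0,0].$$
The operator is symmetric in $X,Y$, hence a polynomial in $A,B$. So the right-hand side vanishes. Negative coordinates follow by reflection. □

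We now study balanced images with the property
$$v\circ\tau\ne v\ \text{ for all isometries }\tau\notin\Gamma,\qquad v\circ\tau\ne-v\ \text{ for all pixel reflections }\tau.\tag{6}$$

**Lemma 7** *Let $v$ be balanced and satisfy* (6). *Then $c:=v[0,0]$ is nonzero. Every pixel with value $\varepsilon c$, $\varepsilon=\pm1$, equals $\tau(0,0)$ for an isometry $\tau$ with $v\circ\tau=\varepsilon v$.*

*Proof* If $c=0$, then Lemma 6 with $Q=P$ contradicts (6). Write $v_{xy}:=v[x,y]$ and name the values near the corner as follows:
$$\begin{array}{llll}v_{02}&v_{12}&v_{22}&\\ b&d&v_{21}&v_{31}\\ c&a&v_{20}&v_{30}\end{array}$$
For a nonzero value $w$, let $\mathrm{Ax}(w)$ and $\mathrm{Di}(w)$ be the multisets of values at the axial and diagonal neighbors of a pixel with value $w$. They are well defined by (B1). The mirror conditions give
$$\begin{aligned}\mathrm{Ax}(c)&=\{c,c,a,b\},&\mathrm{Di}(c)&=\{c,a,b,d\},\\ \mathrm{Ax}(a)&=\{c,a,d,v_{20}\},&\mathrm{Di}(a)&=\{c,b,v_{20},v_{21}\},\\ \mathrm{Ax}(b)&=\{c,b,d,v_{02}\}.\end{aligned}$$
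The last two lines require $a,b\neq0$, which we prove in Step 2.

Four consecutive pixels of the row $y=0$ or the column $x=0$ form a *window*. With its mirror image a window is a block as in Lemma 5. The two windows centered at the corner read $(a,c,c,a)$ and $(b,c,c,b)$. Each step below also holds with the two axes exchanged.

*Step 1: $a,b,c$ are distinct.* If $a=b$, the two corner windows agree and $v$ is invariant under $(x,y)\mapsto(y,x)$, contrary to (6).

Suppose that $a=c$, so that $b\ne c$. The axial neighbors of $(1,0)$ give $\{d,v_{20}\}=\{c,b\}$. If $v_{20}=c$, the windows $-2\le x\le1$ and $-1\le x\le2$ agree. Then $v$ is invariant under a unit shift, contrary to (6). If $v_{20}=b$ and $d=c$, then $(1,0)$ has two diagonal neighbors with value $b$, while $\mathrm{Di}(c)$ contains $b$ only once.

*Step 2: $a,b\ne0$.* Suppose that $a=0$, so that $b\ne0$. By (B2) at $(1,0)$, the multisets $\{c,0,d,v_{20}\}$ and $\{c,b,v_{20},v_{21}\}$ are invariant under a change of sign. In particular $\{d,v_{20}\}=\{0,-c\}$.

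If $v_{20}=-c$, then $v_{21}=-b$, and the axial neighbors of $(2,0)$ give $v_{30}=-c$. For $-1\le x\le3$ the row $y=0$ reads $(c,c,0,-c,-c)$. By Lemma 5, the reflection in the column $x=1$ changes the sign of $v$, contrary to (6).

If $v_{20}=0$ and $d=-c$, then $b=-c$ and $v_{21}=0$. So $(1,1)$ has two axial neighbors with value $0$, while $\mathrm{Ax}(-c)$ contains $0$ only once.

*Step 3: $v[k,0]=v[k+1,0]=c$ is impossible for $k=2,3$.* Otherwise $w:=v[k-1,0]$ and $w':=v[k+2,0]$ lie in $\{a,b\}$. Suppose that $w\ne w'$. Then $v[k,1]=w'$ and $v[k+1,1]=w$. The pixel $(k,0)$ has two diagonal neighbors with value $w$, so $d=w$. Likewise $(k+1,0)$ gives $d=w'$, a contradiction.

Hence $w=w'$, and the window $(w,c,c,w)$ agrees with a corner window. By Lemma 5 and (6), an element of $\Gamma$ maps $\{-1,0\}^2$ onto $\{k,k+1\}\times\{-1,0\}$. Thus $k\equiv-1\pmod{2M}$, which is false because $M\ge3$.

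*Step 4: none of $v_{20},v_{02},d$ equals $c$.* Suppose that $v_{20}=c$. The axial neighbors of $(2,0)$ give $\{v_{21},v_{30}\}=\{c,b\}$. By Step 3, $v_{30}=b$ and $v_{21}=c$. The diagonal neighbors of $(2,0)$ have the values $a,b,d,v_{31}$, so $v_{31}=c$. Now $(2,1)$ has the axial neighbors $(2,0)$ and $(3,1)$ with value $c$, whence $d\in\{a,b\}$.

If $d=a$, then $\mathrm{Ax}(a)=\{c,a,a,c\}$, although $(1,1)$ has an axial neighbor with value $b$. If $d=b$, then $\mathrm{Ax}(b)=\{c,b,b,v_{02}\}$. This multiset must contain $a$, as seen at $(1,1)$, and must contain $c$ twice, as seen at $(3,0)$. Both cases are impossible. So $v_{20}\ne c$, and likewise $v_{02}\ne c$.

Suppose that $d=c$. The neighbors of $(1,1)$ give $v_{21}=v_{12}=v_{22}=c$ and $\{v_{20},v_{02}\}=\{a,b\}$. Both $\mathrm{Ax}(a)$ and $\mathrm{Ax}(b)$ now contain $c$ twice, so the axial neighbors of $(2,0)$ give $v_{30}=c$. Those of $(2,1)$ give $v_{31}\ne c$. Those of $(3,0)$ then give $v_{40}=c$, contrary to Step 3.

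*Step 5: every pixel with value $c$ lies in a $2\times2$ square of such pixels.* Such a pixel has a diagonal neighbor with value $c$. Their two common axial neighbors have values in $\{a,b,c\}$. By Step 4, $\mathrm{Ax}(a)$ and $\mathrm{Ax}(b)$ contain $c$ only once. So both common neighbors have the value $c$.

The two outer axial neighbors of each pixel of the square have the values $a$ and $b$. By Step 3 we also obtain $v_{30}\ne c$ and $v_{03}\ne c$.

*Step 6: $v_{20}\ne b$ and $v_{02}\ne a$.* Suppose that $v_{20}=b$. Since $c\in\mathrm{Ax}(b)$ and $v_{30}\ne c$, we have $v_{21}=c$. The outer neighbors of $(2,1)$ are $(2,0)$ and $(1,1)$. Hence $d=a$ and $v_{22}=c$. Comparing the diagonal and the axial neighbors of $(1,0)$ and $(1,1)$ gives
$$\{c,b,b,c\}=\{c,b,v_{02},c\},\qquad\{c,a,a,b\}=\{a,b,c,v_{12}\}.$$
So $v_{02}=b$ and $v_{12}=a$. The axial neighbors of $(0,2)$ have the values $b,b,a,v_{03}$. None of them is $c$, contrary to $c\in\mathrm{Ax}(b)$.

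*Step 7: conclusion.* Two axial neighbors cannot have the values $a$ and $b$. Indeed, by Step 6, $b\in\mathrm{Ax}(a)$ forces $d=b$, while $a\in\mathrm{Ax}(b)$ forces $d=a$. Hence, along each side of a square from Step 5, the two outer neighbors have the same value. These values alternate between $a$ and $b$ around the square. So the square is the center of a block made of two lines $(a,c,c,a)$.

The corner block can be mapped onto this block so that $(0,0)$ goes to any prescribed pixel of the square. Lemma 5 proves the claim for $\varepsilon=1$. By (B1), the multisets belonging to $-a,-b,-c$ are the negatives of those belonging to $a,b,c$. So Steps 5 and 7 apply to $-c$ with all signs reversed, which proves the claim for $\varepsilon=-1$. □

**Theorem 2** *If a balanced image $v$ has a tie, then $v\circ\tau=v$ for an isometry $\tau\notin\Gamma$, or $v\circ\tau=-v$ for a pixel reflection $\tau$.*

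*Proof* Assume that (6) holds and that $v[i]=v[k]$ for different $i,k\in\mathbb I$. Any two isometries that change the sign of $v$ differ by an element of $\Gamma$. If such isometries exist, then by the last statement of Lemma 1 exactly one of them maps $\mathbb I$ onto itself. Call it $\sigma$. It is an involution and not a pixel reflection, so it fixes at most one pixel.

Let $W$ be the space of images $w$ with $w\circ\sigma=-w$, or the space of all images if $\sigma$ does not exist. Then $P\subset W$. The orthogonal complement $Q$ of $P$ in $W$ is invariant under $A$ and $B$. In the next two formulas the terms containing $\sigma$ are omitted if $\sigma$ does not exist. By Lemma 7,
$$\delta_{(0,0)}-\delta_{\sigma(0,0)}\in P .$$
So all elements of $Q$ vanish at $(0,0)$. The same argument applies at every corner. By Lemma 6, each element of $Q$ changes sign under the reflection in the angle bisector at each corner of $\mathbb I$.

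The tie provides the element
$$q:=\delta_i-\delta_k-\delta_{\sigma i}+\delta_{\sigma k}\in Q .$$
It is nonzero, since $\sigma$ does not fix both $i$ and $k$. Its support in $\mathbb I$ has at most four pixels.

Let $K:=\gcd(M,N)$. Since $q[x,y]=-q[y,x]$, the image $q$ has the periods $2M$ and $2N$, and hence $2K$, in both directions. So on $\mathbb I$ it consists of $n/K^2$ mirror copies of its restriction to the square $\{0,\dots,K-1\}^2$. One of $M/K$ and $N/K$ is odd, say $M/K$. Then the copy at the corner $(M-1,0)$ is a translate of the first copy. Therefore $q$ changes sign under both diagonal reflections of the square.

It follows that $q$ vanishes on both diagonals, and that its support in each copy is a nonempty union of four-element orbits under these reflections. Hence $M=N=K$, the support is a single such orbit, and $\sigma$ exists.

The half-turn is the product of the two diagonal reflections, so it preserves $q$ and differs from $\sigma$. Thus $\sigma$ is the reflection in a midline, and $M$ is even. The support of $q$ is then invariant under all eight isometries of the square. Its pixels lie neither on a diagonal nor on a midline, so it has at least eight elements. This is a contradiction. □

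## 5 Strict Ordering and Parameter Choice

**Theorem 3** *Consider the model* (1) *with $M,N\ge3$ under assumption* H. *Let $\alpha_1,\alpha_2>0$ be arbitrary and let $f$ be any image.*

(i) *If $f$ is symmetric, then $\hat u$ has a tie for every $\beta>0$.*

(ii) *If $f$ is not symmetric, then the $n$ pixel values of $\hat u$ are pairwise distinct for all but finitely many $\beta>0$.*

*Proof* (i) Let $f\circ\tau=f$ with $\tau\notin\Gamma$. Lemma 2 gives $\hat u\circ\tau=\hat u$. If $\hat u$ had no tie, then $\tau i\in\Gamma i$ for every pixel $i$. After composition with an element of $\Gamma$, the isometry $\tau$ would fix $(1,1)$. It would then permute the pixels of $\{0,1,2\}^2\subset\mathbb I$, hence fix each of them and be the identity. This contradicts $\tau\notin\Gamma$.

Let $f\circ\tau+f=\kappa$ for a pixel reflection $\tau$. By Lemma 2, $\hat u=\kappa/2$ on the axis of $\tau$. This axis meets at least three $\Gamma$-orbits, so $\hat u$ has a tie.

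(ii) Let $\beta\notin E_f$ and suppose that $\hat u[i]=\hat u[k]$ for different $i,k\in\mathbb I$. By (3), $v_i-v_k$ is constant on the interval $I$ containing $\beta$. By Lemma 4(i) it is zero. So the residual has a tie, and it is balanced by Theorem 1. Theorem 2 and Lemma 2 show that $f$ is symmetric. □

**Corollary 1** *Let* H *be satisfied, fix $\alpha_1,\alpha_2,M,N,L$ and put $\eta:=4+2\sqrt2$. For all but finitely many $\beta\in(0,\psi'(1/2)/\eta)$, every non-symmetric digital image $f$ is strictly ordered by $\hat u$, and $f[i]<f[k]$ implies $\hat u[i]<\hat u[k]$.*

*Proof* There are finitely many digital images, so the union of the sets $E_f$ is finite. As in [3, Theorem 1], equation (2) and $|h_i|\le\eta$ give $\|\hat u-f\|_\infty\le(\psi')^{-1}(\beta\eta)<1/2$. □

We add three comments.

- For a given size and number of gray levels, every sufficiently small $\beta$ works in Corollary 1. A value drawn uniformly from the stated interval works almost surely for all sizes and all $L$ at once.
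- The proof of Theorem 3(i) applies to every map $F$ on doubly periodic functions with $F(f\circ\tau)=F(f)\circ\tau$ and $F(\kappa-f)=\kappa-F(f)$ for all isometries $\tau$ and constants $\kappa$. So no such method strictly orders a symmetric image.
- The theorem concerns the exact minimizer. It gives no lower bound for the gaps between its values.

The next result shows that nonlinearity is essential. An *isotropic linear filter* is a convolution whose kernel has finite support and is invariant under the eight isometries fixing the origin. Means over centered squares, diamonds and discs are examples.

**Proposition 1** *Let $M=N\ge6$, $L\ge9$ and $K:=\lfloor M/2\rfloor-1$. There are at least $3^{K(K-1)/2}-1$ non-symmetric digital images $f$ such that $(Ff)[0,0]=(Ff)[1,0]$ for every isotropic linear filter $F$.*

*Proof* Let $T(x,y):=(y,x)$. Take a nonzero image $w$ with values in $\{-1,0,1\}$ and $w\circ T=-w$, whose support in $\mathbb I$ lies in $\{0,\dots,K-1\}^2$. Put $g:=(Y-2)w$ and $f:=4+g$. The kernel of $Y-2$ consists of the images that depend only on $x$. So $g\ne0$, and different $w$ give different $f$. We have
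$$(Ff)[1,0]-(Ff)[0,0]=\big(F(X-2)(Y-2)w\big)[0,0]=0,$$
because the last image changes sign under $T$.

It remains to exclude (S1)–(S3). In every row and column, $g$ vanishes on $M$ consecutive pixels, which excludes (S1). Since $g$ has mean zero, (S2) and (S3) require $g\circ\tau=\pm g$. Every $\tau\ne T$ listed there moves the support of $g$ to a disjoint set.

Finally, $g\circ T=-(X-2)w$. So $g\circ T=g$ means $(X+Y-4)w=0$, which makes $w$ constant. The equation $g\circ T=-g$ means $(X-Y)w=0$. Then $w$ is a combination of cosine products with equal frequencies in $x$ and $y$, so $w\circ T=w$. Both cases give $w=0$. □

## 6 Probability Estimates for Ties

Let $f$ be a random digital image with independent pixels, and suppose that no pixel takes any value with probability larger than $\rho<1$. If a family of images is determined by the values at $n-r$ fixed pixels, then conditioning on these shows that
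$$\text{the family has probability at most }\rho^{\,r}.\tag{7}$$
In particular, this applies to subspaces of codimension $r$, as in [14].

**Theorem 4** (i) *Let* H *be satisfied and fix $\alpha_1,\alpha_2$. For all but finitely many $\beta$, the probability that $\hat u$ has a tie is at most*
$$(9+\log_2n)\,\rho^{(n-\max(M,N))/2}.$$
*For uniformly distributed gray values it is at least $L^{-n/2}$.*

(ii) *Let $\psi$ and $\varphi$ both be* Θ1. *For almost every $(\beta,\alpha_1,\alpha_2)$, the probability that $\hat u$ has a tie is at most $n^2\rho^{\,n/704}$.*

*Proof* (i) By Theorem 3 we have to estimate the probability that $f$ is symmetric. Lemma 1 lists at most $\log_2(4n)+7$ families. Each is determined by at most $(n+\max(M,N))/2$ pixels, so (7) gives the upper bound. The images invariant under the half-turn give the lower bound.

(ii) For each digital $f$, the difference $\hat u[i]-\hat u[k]$ is analytic in $(\beta,\alpha_1,\alpha_2)\in(0,\infty)^3$. So outside a null set of parameters, a tie at $i\ne k$ persists for all parameters. Put $\alpha_1=\alpha_2=t^2$, multiply (2) by $t$ and let $t\to\infty$. Evaluating (2) at the extrema of $\hat u$ shows $\min f\le\hat u\le\max f$. Therefore
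$$\hat u\to(1+\beta\Lambda)^{-1}f,\qquad\Lambda:=(4-A)+\tfrac12(4-B)=8-\tfrac12(X+2)(Y+2).$$
The limit has the same tie for every $\beta$. Hence $f$ is orthogonal to the projection of $\delta_i-\delta_k$ onto each eigenspace of $\Lambda$.

The normalized products $\cos\frac{\pi p(x+1/2)}M\cos\frac{\pi q(y+1/2)}N$, $(p,q)\in\mathbb I$, form an orthonormal eigenbasis and are bounded by $2/\sqrt n$. Since $\|\delta_i-\delta_k\|^2=2$, at least $n/8$ of them are not orthogonal to $\delta_i-\delta_k$.

Basis vectors with the same eigenvalue give distinct pairs of roots of unity $(s_1,s_2)=(e^{\mathrm i\pi p/M},e^{\mathrm i\pi q/N})$ on one curve
$$(s_1+2+s_1^{-1})(s_2+2+s_2^{-1})-\kappa=0,\qquad\kappa>0 .$$
Beukers and Smyth [4] proved that a Laurent polynomial in two variables, whose Newton polygon has area $V$, vanishes at no more than $22V$ such pairs, unless it has a factor $s_1^as_2^b-\omega$ with $(a,b)\ne(0,0)$ and $\omega$ a root of unity. Such a factor would vanish at a point with $s_1=-1$ or $s_2=-1$, contrary to $\kappa>0$. Here $V=4$, so each eigenvalue has multiplicity at most $88$.

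Thus the tie confines $f$ to a subspace of codimension at least $n/704$. Apply (7) and sum over the pairs $i,k$. □

## 7 Conclusions and Open Questions

For the three pairs in H, with the 8-neighborhood and mirror boundary conditions, and apart from finitely many $\beta$, the minimizer strictly orders precisely the images that satisfy none of (S1)–(S3). Together with the error bound of [3], this justifies variational pixel ordering with these models for all non-symmetric digital images.

We have not proved this classification for the pairs (Θ1, Θ1) and (Θ2, Θ1) tested in [3]. Their optimality conditions contain no exponential, so Ax's theorem does not apply. Since Theorem 2 does not depend on $\psi$ and $\varphi$, an analogue of Lemma 4 would suffice.

For the 4-neighborhood used in [12], the proof of Theorem 1 carries over, but Lemma 5 needs the diagonal neighbors. The classification in that case is open. Lower bounds for the gaps between the values of $\hat u$ would determine the arithmetic precision needed to compute the ordering.
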